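# Concavity as a Combinatorial Base for Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a family of sets closed under taking subsets, let $f(k)$ be the greatest weight of a member with at most $k$ elements. Krogdahl proved that $f$ is concave for the intersections of two matroids. We show that concavity alone, assumed for all nonnegative weights, makes local search an approximation scheme. A member which cannot be improved by changing at most $t$ elements has a fraction $1-O(1/t)$ of the optimal weight, and this order is best possible. The theorem extends to submodular objectives with the corresponding concavity, which covers matroid parity with an $M^\natural$-concave objective. For classes closed under minors we also obtain a characterization: the error of local search is polynomially small in $t$ if and only if the relative departure of $f$ from concavity is polynomially small in $k$.

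Keywords: independence systems, concavity, local search, matroid intersection, matroid parity.

## 1. Introduction

Krogdahl [1, Theorem 14] used alternating paths to prove that the maximum weight of a $k$-element intersection of two matroids is concave in $k$. We argue in the opposite direction. Starting from concavity, with no matroids and no exchange graph, we prove that every set far from optimal has a short improving exchange (Theorem 4). For classes closed under minors, an approximate form of concavity is both necessary and sufficient for local search to converge at a polynomial rate (Theorem 9).

Concavity was studied as an abstract property by Calvillo [2], and a variant was used for robust optimization by Matuschke, Skutella and Soto [3]. The earlier analyses of local search known to us use the structure of the particular problem. Lee, Sviridenko and Vondrák treated weighted matroid intersection [4] and unweighted matroid parity [5], the latter with exchanges of size exponential in $1/\varepsilon$. Hamada and Iwata [6] reduced this size to $\lceil 1/\varepsilon\rceil$ for linear matroids.

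For weighted matroid parity, Soto [7] gave an approximation scheme in strongly base orderable matroids, and one for arbitrary matroids has recently been given in [8, Section 9]. The existence of such a scheme is therefore not new. Here it follows from the general theorem, with exchanges of size $O(1/\varepsilon)$ and with any $M^\natural$-concave objective in place of the weights. Only this application needs a substantial outside result, a theorem of Kobayashi, Murota and Tanaka [9].

We have not tried to make the constants small.

## 2. Independence Systems and Their Jumps

An *independence system* on a finite set $E$ is a nonempty family of subsets, called independent, which is closed under taking subsets. All maxima below are over independent sets.

A *weighting* is a function $w(X)=\sum_{e\in X}w(e)$ with real coefficients. An *affine* function is a weighting plus a constant. A *valuation* is a real function $g$ on the independent sets such that $g(\emptyset)=0$ and
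$$g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$$
whenever $X\cup Y$ is independent. Every weighting is a valuation.

Let $t$ be a positive integer. An independent set $I$ is *$t$-locally optimal* for $g$ if $g(X)\le g(I)$ for every independent $X$ with $|X\triangle I|\le t$.

If $C$ is independent and $N\subseteq E-C$, the sets $X\subseteq N$ with $X\cup C$ independent form a *minor* on $N$. It carries the valuation $g_C(X)=g(X\cup C)-g(C)$.

For a nonnegative weighting $w$ we put
$$f(k)=\max\{w(X):|X|\le k\},\qquad k=0,1,2,\dots,$$
and we let $\hat f$ be the least concave function with $\hat f\ge f$.

The *jump* of a valuation $g$ is the least integer $q\ge1$ with the following property. For every weighting $v$, when the distinct sizes of the sets maximizing $g+v$ are listed in increasing order, consecutive sizes differ by at most $q$. All weightings have the same jump, which we call the jump of the system.

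**Theorem 1.**

A: *If $f(k)<\hat f(k)$, there is a $\lambda>0$ such that $M=\max(w(X)-\lambda|X|)$ is attained by sets $I,J$ with $|I|<k<|J|$, and $\hat f(k)=M+\lambda k$.*

B: *A system has jump 1 if and only if $f$ is concave for every nonnegative weighting.*

C: *The jump of a valuation does not increase when we add a weighting, multiply by a positive number, or pass to a minor.*

**Proof.** For part A, let $i<k<j$ be the nearest arguments at which $f=\hat f$. Between them $\hat f$ agrees with a line $M+\lambda x$, and $\lambda>0$ because $f(i)\le f(k)<\hat f(k)$. This line is nowhere below $f$, so $w(X)\le M+\lambda|X|$ for every independent $X$. Sets attaining $f(i)$ and $f(j)$ therefore have exactly $i$ and $j$ elements, and give equality.

In this situation no set of size $k$ attains $M$, so the jump exceeds 1. Conversely, suppose that the maximum $M$ of a weighting $v$ is attained at sizes $i$ and $j$, but not at some size $k$ between them. Choose $\lambda>0$ so that $w(e)=v(e)+\lambda$ is nonnegative. Then $f(i)=M+\lambda i$ and $f(j)=M+\lambda j$, while $f(k)<M+\lambda k$. This proves part B.

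In part C only minors need an argument. Extend a weighting of $N$ by very large weights on $C$ and very negative weights on $E-N-C$. The maximizers are then exactly the sets $X\cup C$ with $X$ a maximizer in the minor. ∎

Krogdahl's concavity theorem says that the intersections of two matroids have jump 1. So do the stable sets of a claw-free graph. Indeed, the symmetric difference of two optimal stable sets consists of paths and even cycles, and these can be switched one at a time.

## 3. Barriers

We first describe what must be present if local search does badly. Consider a minor on a set $N$ of $n$ elements, where $N$ is the disjoint union of two sets $A$ and $B$ which are independent in the minor. The *position* of $X\subseteq N$ is
$$s(X)=|X\triangle A|/n .$$
This function is affine, with $s(A)=0$ and $s(B)=1$.

Let $0<\kappa\le1$, and let $u$ be a positive multiple of $g_C$ plus a weighting. We call $u$ a *barrier* for $g$, of *order* $n$ and *depth* $\kappa$, if $u(A)=u(B)=1$ and
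$$u(X)\le 1-\kappa\, s(X)(1-s(X)) \tag{1}$$
for every independent set $X$ of the minor. Note that $u(\emptyset)=0$, and that the definition is symmetric in $A$ and $B$.

The next theorem sums losses over all scales, much as one does in the recursive use of graph separators [10].

**Theorem 2.** *Let $\kappa(x)$ be positive and nonincreasing for $x\ge t$. Assume that there is no $n>t$ for which the valuation $g$ has a barrier of order $n$ and depth $\kappa(n)$. Put*
$$\varepsilon=4\kappa(t)+4\int_t^\infty \frac{\kappa(x)}{x}\,dx .$$
*Then every $t$-locally optimal set $I$ satisfies $g(I)\ge(1-\varepsilon)\max g$.*

**Proof.** No single addition or deletion improves $I$. By submodularity, no subset and no independent superset of $I$ has a greater value. In particular $g(I)\ge0$, so we may assume $\varepsilon\le1$.

Build up $I$ one element at a time, and give each element the increase in $g$ that it causes. By submodularity the number given to $e$ is at least $g(I)-g(I-e)\ge0$. Also, the sum of these numbers over any $X\subseteq I$ is at most $g(X)$, with equality for $X=I$. Increasing them slightly, we get a strictly positive weighting $w$ of $I$, with $w(I)$ as close to $g(I)$ as we wish, such that
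$$g(I)-g(X)\le w(I-X)\qquad (X\subseteq I). \tag{2}$$

Define
$$\psi(y)=4\int_0^y\frac{\kappa(\max(x,t))}{\max(x,t)}\,dx ,$$
so that $0\le\psi\le\varepsilon$. It is enough to prove that every independent $J$ satisfies
$$g(J)-g(I)\le\psi(|I\triangle J|)\,w(I-J). \tag{3}$$

Take a counterexample with $n=|I\triangle J|$ smallest. Since $g(J)>g(I)$, we have $n>t$, and both $A=I-J$ and $B=J-I$ are nonempty. Scale $g$ and $w$ so that $w(A)=1$, and pass to the minor on $A\cup B$ with $C=I\cap J$. Write
$$\kappa=\kappa(n),\qquad \rho=g(J)-g(I),\qquad 2D=\rho-\psi(n)+4\kappa .$$
Then $\rho>\psi(n)$, $D\ge2\kappa$, and $4\kappa\le\psi(n)\le1$.

Let $X$ be independent in the minor, and put $s=s(X)$ and $r=r(X)=w(A-X)$. Both numbers lie in $[0,1]$. The slope of $\psi$ on $[0,n]$ is at least $4\kappa/n$, so
$$\psi(sn)\le\psi(n)-4\kappa(1-s)\le\rho-2D(1-s).$$
If $X\ne B$, then (3) holds for $X\cup C$ by the choice of $n$. Hence
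$$g_C(X)-g_C(A)\le\bigl(\rho-2D(1-s)\bigr)r .$$
For $X=B$ this holds with equality. Now let
$$F(X)=g_C(X)-g_C(A)-\rho\, r(X)-D\bigl(s(X)-r(X)\bigr).$$
Then $F(A)=F(B)=0$, and
$$F(X)\le-D\bigl(r(1-s)+(1-r)s\bigr)\le-Ds(1-s).$$

The number $U=-F(\emptyset)$ is positive, because $0<s(\emptyset)<1$. From (2) and $r(\emptyset)=1$ we get $U\le1+\rho\le2+2D-4\kappa$. Therefore
$$\kappa U\le2\kappa(1-2\kappa)+2\kappa D\le D .$$
It follows that $u=1+F/U$ is a barrier of order $n$ and depth $\kappa$, contrary to assumption. ∎

## 4. The Depth of a Barrier

We now show that concavity, exact or approximate, permits only shallow barriers.

**Theorem 3.** *Assume that the valuation $g$ has a barrier of order $n$ and depth $\kappa$.*

A: *If $g$ has jump at most $q$, then $\kappa\le1536\,q/n$.*

B: *Let $g$ be a weighting and $0<\delta\le1$. Suppose that the minor carrying the barrier satisfies $f(k)\ge(1-\delta)\hat f(k)$ for all nonnegative weightings and all $k\ge\lfloor n/8\rfloor$. Then $\kappa\le5760\sqrt\delta+1536/n$.*

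The idea is to charge a price $\lambda$ for each element and let it rise. As long as the barrier stands, concavity forces the best sets on its two sides to have nearly equal sizes, so neither side gains much on the other. The same holds after we tilt the objective toward any chosen set, and this prevents the barrier from wearing down. At a high enough price this becomes impossible, since the empty set beats every large set.

**Proof.** We work in the minor, and put
$$\theta=\kappa/384,\qquad \Phi(X)=\kappa\, s(X)(1-s(X)).$$
In case A let $H=0$. In case B let $q=1$ and $H=2\delta$.

Suppose the bound fails. This means $\theta>4q/n$ in case A, and $\theta>15\sqrt\delta+4/n$ in case B. Then $H\le\theta$, and there is a positive integer $T$ with
$$\frac{3\theta}{4}>2HT+\frac3T+\frac{3q}{n}. \tag{4}$$
In case A any large $T$ will do, and in case B we take $T=\lceil1/\sqrt\delta\rceil$.

For $\lambda\ge0$ let $m(\lambda)=\max(u(X)-\lambda|X|)$. Call $\lambda$ *safe* if
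$$\max\bigl(u(X)-\lambda|X|+\Phi(X)\bigr)-m(\lambda)\le7\theta. \tag{5}$$
The left side is continuous in $\lambda$, and by (1) it is zero at $\lambda=0$. It does not change when $A$ and $B$ are interchanged.

Call an independent set *left* if its position is at most $5/8$, *right* if its position is at least $7/8$, and *middle* otherwise. Thus $A$ is left and $B$ is right.

Let $K\subseteq N$ be any set with $p=s(K)\le1/2$. The tilt toward $K$ is the affine function
$$h(X)=\kappa\left(\frac{|(X\triangle A)\cap(K\triangle A)|}{n}-p\,s(X)\right).$$
With $s=s(X)$, the expression in parentheses lies between $-\min(ps,(1-p)(1-s))$ and $\min(s(1-p),p(1-s))$. Each of these two minima is at most $s(1-s)$. Hence
$$|h(X)|\le\Phi(X),\qquad h(X)\le\tfrac12\kappa(1-s),\qquad h(K)=\Phi(K). \tag{6}$$
By (1), $u+h\le1$ on independent sets, with equality at $A$ and $B$.

For $0\le\mu\le3\theta$ put $v_\mu=u+h+\mu s$. The *score* of $X$ at the point $(\lambda,\mu)$ is $v_\mu(X)-\lambda|X|$. Let $M$, $L$ and $R$ be the greatest scores of all independent sets, of left sets, and of right sets. The first three steps below hold for every choice of $K$.

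*Step 1. If $\lambda$ is safe, every middle set has score less than $M-\theta$.*

A set attaining $m(\lambda)$ has $\Phi\le7\theta$ by (5), and so $h\ge-7\theta$ by (6). Thus $M\ge m(\lambda)-7\theta$. A middle set has
$$\Phi-h\ge\kappa(1-s)(s-\tfrac12)>3\kappa/64=18\theta .$$
By (5), its score is less than $m(\lambda)+7\theta-18\theta+3\theta$, which is at most $M-\theta$.

We call an independent set $X$ *$k$-good* at $(\lambda,\mu)$ if
$$|X|\le k\quad\text{and}\quad v_\mu(X)-\lambda k\ge M-H .$$
Its score is then at least $M-\theta$. So when $\lambda$ is safe, it is either left or right.

*Step 2. If $\lambda$ is safe and $L=R$, there are integers $a,b\in[0,n]$ with $|a-b|\le q$, an $a$-good left set, and a $b$-good right set.*

By Step 1 we have $L=R=M$, and no middle set attains $M$. In case A, list the sizes of the sets attaining $M$. Both sides occur, so some left maximizer and some right maximizer have sizes which are equal or consecutive in the list. By Theorem 1C these sizes differ by at most $q$.

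In case B, let $P$ and $Q$ be maximizers on opposite sides, with $|Q|\le|P|$. Consider the weighting
$$w(X)=v_\mu(X)-v_\mu(\emptyset)+\mu|X|/n .$$
Deleting an element from $A$ or $B$ cannot increase $u+h$, so the coefficients of $u+h$ are nonnegative. Those of $s$ are $\pm1/n$. Thus $w$ is nonnegative. On independent sets $w\le1+6\theta+\kappa/4\le2$, so $\hat f\le2$ for this weighting.

Interpolating between $Q$ and $P$ gives
$$\hat f(k)\ge M-v_\mu(\emptyset)+(\lambda+\mu/n)k\qquad(|Q|\le k\le|P|).$$
If also $k\ge\lfloor n/8\rfloor$, then $f(k)\ge\hat f(k)-H$, and so a set attaining $f(k)$ is $k$-good.

Now let $k$ be the least integer, not below $|Q|$, for which there is a $k$-good set $X$ on the side of $P$. Then $k\le|P|$. If $k=|Q|$, the sets $X$ and $Q$ are as required. Otherwise
$$2k-1\ge|X|+|Q|\ge|X\triangle Q|\ge n/4 ,$$
so $k-1\ge\lfloor n/8\rfloor$. There is then a $(k-1)$-good set, and by the choice of $k$ it lies on the side of $Q$.

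*Step 3. If $\lambda'\le3/n$ and every $\lambda\in[0,\lambda']$ is safe, then $R>L$ at $(\lambda',3\theta)$.*

Suppose not. The function $R-L$ is continuous, is increasing in $\mu$, and vanishes at $(0,0)$. Put $\mu_j=3\theta j/T$. We choose
$$0=\lambda_0\le\lambda_1\le\dots\le\lambda_T\le\lambda'$$
so that $L=R$ at each point $(\lambda_j,\mu_j)$. This can be done successively, because $R-L$ is positive at $(\lambda_j,\mu_{j+1})$ and is at most zero at $(\lambda',\mu_{j+1})$.

Let $M_j$ be the greatest score at $(\lambda_j,\mu_j)$. At this point Step 2 gives an $a_j$-good left set $X_j$ and a $b_j$-good right set $Y_j$. Write $\Delta_j=\lambda_{j+1}-\lambda_j$. Scoring $Y_j$ at the next point, and $X_{j+1}$ at the previous one, we get
$$M_{j+1}\ge M_j-H+\frac78\cdot\frac{3\theta}{T}-\Delta_jb_j ,$$
$$M_j\ge M_{j+1}-H-\frac58\cdot\frac{3\theta}{T}+\Delta_ja_{j+1}.$$
Adding these gives
$$\Delta_j(b_j-a_{j+1})\ge\frac{3\theta}{4T}-2H\qquad(0\le j<T).$$
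The right side is positive by (4), so both factors on the left are positive. We also have
$$\sum_j\Delta_j\le\frac3n,\qquad \sum_j(b_j-a_{j+1})\le a_0-a_T+qT\le n+qT .$$
The Cauchy–Schwarz inequality now yields
$$T^2\left(\frac{3\theta}{4T}-2H\right)\le\frac3n(n+qT),$$
which contradicts (4).

*Step 4. Every $\lambda\in[0,3/n]$ is safe.*

Otherwise let $\lambda'\le3/n$ be the first price at which equality holds in (5), and let $K$ attain the maximum there. Every $\lambda\in[0,\lambda']$ is safe. Interchanging $A$ and $B$ if necessary, we may assume $s(K)\le1/2$, and we use the tilt toward this $K$.

The set $K$ is left. Since $h(K)=\Phi(K)$, its score at $(\lambda',3\theta)$ is at least $m(\lambda')+7\theta$. A right set $X$ has $h(X)\le\frac47\Phi(X)$ by (6). Its score is therefore at most
$$\tfrac37\bigl(u(X)-\lambda'|X|\bigr)+\tfrac47\bigl(u(X)-\lambda'|X|+\Phi(X)\bigr)+3\theta\le m(\lambda')+7\theta .$$
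Thus $L\ge R$, contradicting Step 3.

*Step 5. The final contradiction.*

Name the two sets so that $|B|\ge n/2$, and take $K=A$, which gives $h=0$. By Steps 4, 3 and 1, the greatest score at $(3/n,3\theta)$ is attained by a right set. A right set has at least $|B|-n/8\ge3n/8$ elements, so its score is at most $1+3\theta-9/8<0$. But the empty set has a nonnegative score. ∎

## 5. The Local Search Algorithm

Our main result follows by combining the last two sections.

**Theorem 4.** *If the valuation $g$ has jump at most $q$, then every $t$-locally optimal set $I$ satisfies*
$$g(I)\ge\left(1-\frac{12800\,q}{t}\right)\max g .$$
*In particular, if $f$ is concave for every nonnegative weighting of a system, then this holds with $q=1$ for every weighting of that system.*

**Proof.** By Theorem 3A we may use $\kappa(x)=1600q/x$ in Theorem 2. The last sentence follows from Theorem 1B. ∎

For the rest of this section $n=|E|\ge2$, and independence and values are supplied by an oracle.

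**Theorem 5.** *Given $0<\varepsilon<1$, an integer $q$, and a valuation $g$ of jump at most $q$, a deterministic algorithm finds an independent set of value at least $(1-\varepsilon)\max g$, using $n^{O(q/\varepsilon)}$ oracle calls and arithmetic operations.*

**Proof.** Let $g_1$ be the greatest value of an independent set with at most one element. Submodularity gives $g_1\le\max g\le ng_1$, so we may assume $g_1>0$. Put $t=\lceil25600q/\varepsilon\rceil$ and $\tau=\varepsilon g_1/(4n)$.

Start from the empty set, and make changes of at most $t$ elements as long as some such change gains more than $\tau$. There are at most $4n^2/\varepsilon$ changes, and each is found by examining at most $(n+1)^t$ sets.

The final set $I$ is $t$-locally optimal for
$$g'(X)=g(X)+\tau|I|-\tau|X\triangle I| .$$
This is $g$ plus a weighting, and it differs from $g$ by at most $\tau n$. Theorem 4 gives
$$g(I)\ge(1-\varepsilon/2)\max g-2\tau n\ge(1-\varepsilon)\max g. \qquad ∎$$

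Neither theorem can be improved except in its constants. The example is the hidden-set construction familiar from oracle lower bounds for matroid parity [11].

**Theorem 6.** *Consider systems of jump at most $q$, with unit weights. For every $t$, a $t$-locally optimal set can have only $t/(t+q)$ of the optimal weight. For fixed $q$ and $0<\varepsilon\le1/4$, an algorithm which reaches $1-\varepsilon$ times the optimum with probability at least $1/2$ needs $\Omega(n^{q/(4\varepsilon)})$ oracle calls in the worst case.*

**Proof.** Let $|B|=m>q$. Let the independent sets be the subsets of $B$ together with all sets of at most $m-q$ elements.

Suppose $X$ and $Y$ maximize a weighting and $|Y|-|X|>q$. Then $|X|<m-q$. For $e\in Y-X$, both $X+e$ and $Y-e$ are independent, and hence both are maximizers. So the jump is at most $q$.

For $m=t+q$, a $t$-element set disjoint from $B$ is $t$-locally optimal. This proves the first claim.

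For the second, take $m=\lfloor q/(2\varepsilon)\rfloor$ and choose $B$ uniformly at random. The algorithm must return a subset of $B$ with more than $m-q$ elements. Until it queries such a set, its answers do not depend on $B$. A given set with more than $m-q$ elements lies in $B$ with probability at most $(m/n)^{m-q+1}$. So with $Q$ calls the probability of success is at most $(Q+1)(m/n)^{m-q+1}$, and $m-q+1\ge q/(4\varepsilon)$. ∎

## 6. Valuated Matroid Parity

For $x,y\in\mathbb Z^V$, a *step* from $x$ toward $y$ is a signed unit vector whose addition to $x$ reduces the $\ell_1$-distance to $y$. Let $\Gamma:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ be finite on a nonempty finite set and $-\infty$ elsewhere. We say that $\Gamma$ has the *exchange property* if, whenever $\Gamma(x)$ and $\Gamma(y)$ are finite and $a$ is a step from $x$ toward $y$, there is a step $b$ from $x+a$ toward $y$ with
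$$\Gamma(x)+\Gamma(y)\le\Gamma(x+a+b)+\Gamma(y-a-b).$$
These are the $M$-concave functions on constant-parity jump systems.

We use the aggregation theorem of [9]. It states that if $\Gamma$ has the exchange property and $V_1,\dots,V_m$ is a partition of $V$, then the function
$$z\mapsto\max\Bigl\{\Gamma(x):\sum_{i\in V_j}x_i=z_j\text{ for }j=1,\dots,m\Bigr\}$$
has the exchange property too.

Let $G$ be a real function on the independent sets of a matroid, with $G(\emptyset)=0$. Define $\Gamma(\chi_S,-|S|)=G(S)$ for independent $S$, where $\chi_S$ is the incidence vector, and let $\Gamma=-\infty$ elsewhere. The function $G$ is called *$M^\natural$-concave* if $\Gamma$ has the exchange property. Such functions are submodular, and they include all weightings of a matroid and all gross substitutes valuations [12].

Now let the ground set of the matroid be partitioned into pairs. Call a set $X$ of pairs independent if its union is independent, and let $g(X)$ be the value of $G$ on that union.

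**Theorem 7.** *For every matroid and every $M^\natural$-concave $G$ on it, $g$ is a valuation of jump 1. Consequently, local search changing $O(1/\varepsilon)$ pairs at a time gives a $(1-\varepsilon)$-approximation, with $n^{O(1/\varepsilon)}$ oracle calls for $n$ pairs.*

**Proof.** Submodularity passes from $G$ to $g$. The exchange property is directly seen to survive adding a linear function, changing the sign of a coordinate, and fixing a coordinate at a value which occurs.

Given a weighting $v$ of the pairs, put the weight of each pair on one of its elements, and add this linear function to $\Gamma$. Change the sign of one coordinate in every pair. Aggregate the two coordinates of each pair, and fix their sum at zero. This requires every pair to be taken whole or not at all.

Only the last coordinate remains. The value of the resulting function at $-2k$ is the maximum $\varphi(k)$ of $g+v$ over independent sets of exactly $k$ pairs. The exchange property gives
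$$\varphi(k-1)+\varphi(k+1)\le2\varphi(k).$$
So the maximizers of $\varphi$ form an interval, and the jump is 1. Theorem 5 now applies. ∎

## 7. A Characterization of Classes Suited to Local Search

We return to weightings, and show that a good guarantee for local search forces approximate concavity.

**Theorem 8.** *Let $0<\varepsilon<1$. Assume that, for every nonnegative weighting of a system, each $t$-locally optimal set has at least $1-\varepsilon$ times the optimal weight. Then for every nonnegative weighting and every $k\ge1$,*
$$f(k)\ge\left(1-\sqrt\varepsilon-\frac tk\right)\hat f(k).$$

**Proof.** We may assume $f(k)<\hat f(k)$. Take $\lambda,M,I,J$ from Theorem 1A, and put $d=\sqrt\varepsilon$ and $F=\hat f(k)=M+\lambda k$. Note that $M\ge0$ and $w(J)\ge F>0$.

If $(1-\varepsilon)|J|\le(1+d)k$, the $k$ heaviest elements of $J$ weigh at least $(1-d)F$, and we are done.

Otherwise put $\xi=dF/k$ and $v(e)=w(e)-\lambda+\xi$. Let $X$ maximize $v$ among the independent sets with at most $k$ elements. Then
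$$(1-\varepsilon)v(J)>M-\varepsilon F+(1+d)\xi k=M+\xi k\ge v(X).$$
The set $X$ contains no element of negative $v$-weight. By the assumption, it is therefore not $t$-locally optimal for the weighting $e\mapsto\max(v(e),0)$.

Take an improving set within distance $t$ of $X$, and discard its negative elements. The result has greater $v$-weight than $X$, so it has more than $k$ elements. Hence $|X|>k-t$. Since $v(X)\ge v(I)\ge M$, we obtain
$$f(k)\ge w(X)\ge M+\lambda(k-t)-\xi k\ge(1-t/k-d)F. \qquad ∎$$

**Theorem 9.** *For a class of independence systems closed under minors, the following conditions are equivalent.*

A: *There are $c,\gamma>0$ such that $f(k)\ge(1-ck^{-\gamma})\hat f(k)$ for every system in the class, every nonnegative weighting, and every $k\ge1$.*

B: *There are $c,\gamma>0$ such that $w(I)\ge(1-ct^{-\gamma})\max w$ for every system in the class, every nonnegative weighting $w$, every $t\ge1$, and every $t$-locally optimal $I$.*

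*If A holds with an exponent $\gamma\le1$, then B holds with exponent $\gamma/2$.*

**Proof.** In either condition we may assume $\gamma\le1$.

Suppose A holds. For $n\ge16$ we have $\lfloor n/8\rfloor\ge n/16$. So Theorem 3B applies to every minor on $n$ elements, with $\delta=\min(1,c(16/n)^\gamma)$. Hence there is a $c'$, depending only on $c$ and $\gamma$, such that every barrier of order $n$ has depth less than $c'n^{-\gamma/2}$. Orders below 16 are covered by enlarging $c'$. Theorem 2 now gives B, with error $4c'(1+2/\gamma)t^{-\gamma/2}$.

Suppose B holds. For large $k$, apply Theorem 8 with $t=\lceil\sqrt k\rceil$ and $\varepsilon=ct^{-\gamma}$. This gives A with exponent $\gamma/4$. The remaining values of $k$ are covered by enlarging the constant. ∎
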